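\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{Semi-Algebraic Feedback for Viable Sets: Synthesis for Regular Intersections and a Counterexample for Unions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Viability of a semi-algebraic set can be verified exactly, but the certificate supplies a safe input at each boundary point separately and does not supply a controller. This paper studies whether a finitely described controller must exist, for polynomial control-affine systems with inputs in a polytope. For an intersection of polynomial super-level sets that satisfies a constraint qualification, we prove that viability is equivalent to the existence of a safe static semi-algebraic feedback, in general discontinuous. No closed-loop solution leaves the set, and from each state in the set there is a solution that has a right-continuous input and is analytic on an interval after every instant. Strict feasibility is not assumed, and the feedback is computable when the coefficients are algebraic. The result follows from a selection theorem for semi-algebraic differential inclusions, proved by combining a fixed point argument with the theory of Hardy fields. The equivalence fails for unions: we construct a viable union of four polyhedra and an initial state from which no semi-algebraic feedback has a safe Carath\'eodory solution.
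\end{abstract}

\section{Introduction}
\label{sec:intro}
A safety guarantee for a control system has two parts: a set of safe states, and a controller that keeps the state in that set. In designs based on Control Barrier Functions (CBFs), the set is described by inequalities and the controller enforces a tangency condition at its boundary \cite{ames}. A set on which the tangency condition is feasible is called viable. For polynomial dynamics, Clark \cite{clark} characterized viability of unions and intersections of polynomial super-level sets by sum-of-squares (SOS) programs, under a constraint qualification. This test is exact, and it does not refer to any controller.

That feature leaves the second part of the guarantee open. A continuous feedback is constructed in \cite{clark} only for compact intersections on which tangency holds strictly. Strictness is a real restriction, since a set that is as large as the actuators allow typically has no margin on part of its boundary. Without a margin, continuous feedback may not exist. One can always choose a safe input at each state by a semi-algebraic formula, but the resulting discontinuous differential equation may have no solution. The viability theorem \cite{aubin} does give safe trajectories, but their inputs are only known to be measurable functions of time, chosen separately for each initial state.

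In this paper, we determine whether a viability certificate implies the existence of a static feedback with a finite algebraic description. We assume polynomial control-affine dynamics and a bounded polyhedral input set. For intersections satisfying the constraint qualification of \cite{clark}, the answer is yes (Theorem \ref{thm:safe}). The state space near the set is divided into finitely many semi-algebraic cells. On some cells the feedback defines an analytic tangent vector field, and from each point of the remaining cells a trajectory of one of these fields departs. The feedback can be computed from data with algebraic coefficients, although we give no complexity bound. For unions of such intersections the answer is no, even if the closed loop is allowed to chatter arbitrarily (Theorem \ref{thm:union}).

The main difficulty is to leave a point where many cells meet. The feedback on the surrounding cells has already been fixed, and its trajectories may all miss the point, or spiral around it through infinitely many cells. Limits of nearby trajectories solve only a convexified equation. We show that, for a suitable partition, some trajectory nevertheless leaves the point within a single cell. This yields a selection theorem for arbitrary locally bounded semi-algebraic maps with closed graph and nonempty convex values (Theorem \ref{thm:selection}).

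Section \ref{sec:related} reviews earlier work, and Section \ref{sec:model} gives the model and the results that we cite. Section \ref{sec:synthesis} constructs the feedback. Section \ref{sec:limits} treats unions and unavoidable switching. Section \ref{sec:conclusion} contains concluding remarks.

\section{Related Work}
\label{sec:related}
Continuous or smooth safe controllers are known to exist under strict barrier inequalities \cite[Sec. IV-E]{clark}, \cite{desa}. Nonsmooth safe sets and discontinuous closed loops are treated through sufficient conditions in \cite{glotfelter,alyaseen}, and verification of unions of CBFs is pursued in \cite{jiang}. Our hypothesis on the inputs is viability alone, which is also necessary.

For general closed viable sets, proximal aiming gives a feedback that is safe for limits of sampled trajectories \cite[Ch. 4]{clarke}. We use this idea to reduce safety to a selection problem. It does not by itself produce a solution of the closed-loop equation. Patchy feedbacks \cite{ancona} have Carath\'eodory solutions, but are built from strictly inward-pointing fields. The division into cells of two types comes from the regular synthesis of Boltyanskii and Brunovsk\'y in optimal control \cite{boltyanskii,brunovsky}, where existence rests on structural assumptions about the extremals.

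Solutions whose switching times do not accumulate from the right have been studied for linear relay systems \cite{lootsma} and for piecewise affine systems with two modes \cite{thuan}. See \cite{ivanov} for recent work on chattering in differential inclusions. Our problem asks for more than such a solution of an inclusion: one semi-algebraic selection, fixed in advance, must work for all initial states.

Our main external tool is the work of Aschenbrenner, van den Dries, and van der Hoeven on Hardy fields \cite{adhbook,adhmax}. The relation between non-oscillating trajectories and valuations appears in \cite{cano}. Brunella \cite{brunella} combined resolution of singularities with index arguments to find trajectories approaching an equilibrium in dimension three. Closest in spirit to our existence argument is \cite[Cor. 8.4]{sinks}, which finds a trajectory in a Hardy field at an isolated equilibrium of a polynomial vector field in odd dimension. These results concern one continuous vector field. Here the vector field is discontinuous and the cells have different dimensions.

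\section{Model and Preliminaries}
\label{sec:model}
This section fixes the model and collects background from real algebraic geometry and differential algebra.

\subsection{System Model and Safety Definitions}
We study the system
\begin{equation}
\label{eq:dyn}
\dot{x}=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\cU\subseteq\R^m,
\end{equation}
where $f$ and $g$ are polynomial and $\cU$ is a nonempty polytope, that is, a bounded convex polyhedron. A closed set $\cC$ is \emph{viable} if for each $x\in\partial\cC$ some $u\in\cU$ places $f(x)+g(x)u$ in the Bouligand tangent cone $\mathcal{T}_{\cC}(x)$. If a trajectory of \eqref{eq:dyn} remains in $\cC$ for a positive time from each point of $\cC$, then $\cC$ is viable, as one sees by taking limits of difference quotients.

\begin{definition}[\cite{clark}]
A set $\{x:b_1(x)\ge0,\ldots,b_r(x)\ge0\}$ with polynomial $b_i$ is \emph{simple}. It is \emph{practical} if for each of its points $x$ there is a $z$ with $b_i(x)+\nabla b_i(x)\cdot z>0$ for all $i$. A finite union of simple practical sets is also called practical.
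\end{definition}

A map, possibly set-valued, is semi-algebraic if its graph is. A \emph{solution} under a feedback $\mu$ is a Carath\'eodory solution, that is, a locally absolutely continuous curve that satisfies \eqref{eq:dyn} with $u(t)=\mu(x(t))$ almost everywhere. We will construct solutions of a more regular kind.

\begin{definition}
\label{def:forward}
A solution on $[0,T)$ is a \emph{forward solution} if $u(t)=\mu(x(t))$ is right-continuous and each $t$ is followed by an interval $(t,t+\delta)$ on which $x$ and $u$ are analytic. Its \emph{switching times} are the $t>0$ near which $(x,u)$ is not analytic. It has \emph{rank at most $k$} if the $k$-th derived set of the switching times is empty.
\end{definition}

Here the derived set is the set of accumulation points in $[0,T)$. A forward solution satisfies \eqref{eq:dyn} at every instant, with $\dot{x}$ read as a right derivative.

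\subsection{Preliminary Results}
A \emph{Nash} manifold or map is one that is semi-algebraic and analytic, and manifolds are embedded in $\R^n$. We use quantifier elimination, semi-algebraic choice, and decomposition into Nash pieces without comment \cite{bcr}. Let $\cS$ be the ring of semi-algebraic $C^1$ functions on $\R^n$. For each finite $k$, every closed semi-algebraic set is the zero set of a nonnegative semi-algebraic $C^k$ function \cite[Thm. C.11]{vdm}.

\begin{lemma}
\label{lem:quot}
Let $M$ be a Nash manifold. Every semi-algebraic $C^1$ function on $M$ equals $p/q$ for some $p,q\in\cS$ with $q>0$ on $M$. There are also finitely many functions in $\cS$, called \emph{normal equations} of $M$, that vanish on $M$ and whose gradients span the normal space at each point of $M$.
\end{lemma}

\begin{proof}
Let $r:V\to M$ be a Nash retraction of an open semi-algebraic neighborhood \cite[Cor. 8.9.5]{bcr}, and let $\psi\in\cS$ be nonnegative with zero set $\R^n\setminus V$. If $h$ is semi-algebraic and $C^1$ on $V$, then $\psi^kh$ and $\psi^k\nabla h$ extend continuously by zero for large $k$ \cite[Prop. 2.6.4]{bcr}. Hence $\psi^{k+1}h\in\cS$. Apply this to the given function composed with $r$, and to the components of $x-r(x)$.
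\end{proof}

The next statement is resolution of singularities, applied to the graph of a finite family of functions.

\begin{lemma}[\cite{bm}, Thm. 0.1 and Cor. 4.9]
\label{lem:res}
For finite $\cP\subset\cS$ there are a real analytic manifold $W$ and a proper surjective analytic map $\sigma:W\to\R^n$ such that, in suitable coordinates $z$ near each point of $W$, each $p\circ\sigma$ with $p\in\cP$ is either zero or a monomial times a nonvanishing analytic function.
\end{lemma}

A \emph{Hardy field} is a field of germs at $+\infty$ of real functions that is closed under differentiation. Each of its elements has an eventually constant sign and a limit in $[-\infty,\infty]$, and it extends to a real closed Hardy field.

In an ordered field with a convex subring $\cO$, write $a\preceq b$ if $a\in b\cO$, and $a\prec b$ if $b\preceq a$ fails. In a Hardy field, $\cO$ consists of the bounded germs, so $a\prec1$ means $a\to0$. A \emph{pre-$H$-field} is an ordered field with a convex subring $\cO$ and a derivation such that
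\begin{equation}
\label{eq:H}
\begin{gathered}
a>\cO\ \Longrightarrow\ a'>0,\\
a\preceq1,\ \ 0\ne b\prec1\ \Longrightarrow\ a'\prec b'/b.
\end{gathered}
\end{equation}

\begin{theorem}[\cite{adhbook,adhmax}]
\label{thm:adh}
Let $\Phi(a,y)$ be a Boolean combination of relations $=$, $<$, $\prec$ between polynomials over $\mathbb{Q}$ in tuples $a$, $y$, $y'$. For a real tuple $a$, the following are equivalent.
\begin{enumerate}
\item $\Phi(a,y)$ has a solution $y$ in a Hardy field containing $\R$.
\item It has a solution in a pre-$H$-field that contains $\R$ among its constants and has an element $s>\cO$ with $s'=1$.
\end{enumerate}
The set of these $a$ is semi-algebraic over $\mathbb{Q}$ and is computable from $\Phi$.
\end{theorem}

This formulation combines the following facts. Every pre-$H$-field extends to an $H$-closed field \cite[Chs. 10, 11, 14]{adhbook}, whose derivation is small when $s$ is present. The theory of $H$-closed fields with small derivation is complete and hence decidable \cite[16.6.3]{adhbook}, and maximal Hardy fields are models of it \cite{adhmax}. Definable sets of constants are semi-algebraic \cite[16.0.2]{adhbook}. Applying the last fact in a model whose constants are the real algebraic numbers gives a description over $\mathbb{Q}$, which by completeness holds in all models. See also \cite[Cors. 3 and 4]{adhmax}.

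\section{Problem Formulation: Feedback Synthesis}
\label{sec:synthesis}
This section solves the following problem for simple practical sets.

\begin{problem}
\label{prob:main}
Given a viable semi-algebraic set $\cC$, find a semi-algebraic feedback under which solutions exist from every point of $\cC$ and remain in $\cC$.
\end{problem}

\subsection{Main Results}

\begin{theorem}
\label{thm:safe}
Let $f,g$ be polynomial and $\cU$ a polytope. Let $\cC$ be a simple practical set or, more generally, a closed semi-algebraic set with a neighborhood in which every point has a unique nearest point in $\cC$. Then $\cC$ is viable if and only if there is a semi-algebraic $\mu:\R^n\to\cU$ such that
\begin{enumerate}
\item every solution that starts in $\cC$ remains in $\cC$, and
\item from each point of $\cC$ there is a forward solution of rank at most $n$, defined for all $t\ge0$ unless it escapes to infinity in finite time.
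\end{enumerate}
The feedback can be chosen to agree with any given semi-algebraic $\mu_0:\R^n\to\cU$ on $\cC$, outside a set of dimension less than $n$. If all data have real algebraic coefficients, then an algorithm computes $\mu$.
\end{theorem}

For simple practical sets and bounded inputs, the SOS test of \cite{clark} is therefore an exact test for the existence of a finitely described controller. We do not claim that solutions are unique. Theorem \ref{thm:safe} is derived from the following result.

\begin{theorem}
\label{thm:selection}
Let $f,g$ be polynomial and $\Omega\subseteq\R^n$ open and semi-algebraic. Let $\cK$ be a locally bounded semi-algebraic map from $\Omega$ to the nonempty convex subsets of $\R^m$, with graph closed in $\Omega\times\R^m$. Then $\cK$ has a semi-algebraic selection $\mu$ under which each point of $\Omega$ is the initial state of a forward solution of rank at most $n$, defined for all $t\ge0$ or until it leaves every compact subset of $\Omega$. The selection can be chosen to agree with any given semi-algebraic selection outside a set of dimension less than $n$. It is computable if all data have real algebraic coefficients.
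\end{theorem}

Taking $f=0$ and $g=I$ gives a statement about differential inclusions $\dot{x}\in\cK(x)$. The theorem also applies to any locally bounded semi-algebraic policy, such as a CBF quadratic program with polynomial data and bounded inputs that is feasible on $\Omega$. Let $\cK(x)$ be the convex hull of the fiber at $x$ of the closure of its graph. Then the policy acquires forward solutions after being changed on a lower-dimensional set.

\subsection{Radial and Logarithmic Vectors}
\label{subsec:tools}
The construction rests on four lemmas, which are proved in the Appendix. Put $\ell(s)=s\log(1/|s|)$ and $\ell(0)=0$. For finite $\cP\subset\cS$ and $N\ge1$, let $R_N(x;\cP)$ be the set of $v\in\R^n$ with $|v|\le N$ and
\begin{equation}
\label{eq:radial}
|\nabla p(x)\cdot v-\ell(p(x))|\le N|p(x)|\quad\text{for all }p\in\cP.
\end{equation}
Let $L_N(x;\cP)$ be the set of $w\in\R^n$ with $|w|\le N$ and
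\[
|\nabla p(x)\cdot w|\le N|p(x)|\quad\text{for all }p\in\cP.
\]
We call these vectors \emph{radial} and \emph{logarithmic}. A radial vector moves away from all nearby zero sets at once, and moves along those that contain $x$. Both maps have closed graphs and convex values, and $R_N+L_{N'}\subseteq R_{N+N'}$. If $\cP$ contains normal equations of $M$ and $x\in M$, then both sets lie in $T_xM$.

\begin{lemma}
\label{lem:radial}
For finite $\cP\subset\cS$ and compact $B\subset\R^n$, there is an $N$ such that $R_N(x;\cP)\ne\emptyset$ for all $x\in B$.
\end{lemma}

In the next two lemmas, $A$ is a Nash manifold and $X$ is a Nash vector field tangent to $A$. The first turns isolated points at which $X$ is radial into a trajectory.

\begin{lemma}
\label{lem:transfer}
Let $x_0\notin A$. Suppose that for every finite $\cP\subset\cS$ there are an $N$, points $x_k\in A$ tending to $x_0$, and numbers $\lambda_k>0$ with $\lambda_kX(x_k)\in R_N(x_k;\cP)$. Then some Hardy field contains a solution $(y,c)$ of
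\begin{equation}
\label{eq:hardy}
y\in A,\quad y\to x_0,\quad c>0,\quad y'=-cX(y).
\end{equation}
\end{lemma}

The second says that such points cannot approach the frontier of $A$ while $\lambda$ stays in a compact subset of $(0,\infty)$. It is essential that one finite family detects this for all $N$.

\begin{lemma}
\label{lem:confine}
There is a finite $\cP_A\subset\cS$ such that, for every $N$, the set $E_N(A)$ of points $x\in A$ with
\[
\lambda X(x)\in R_N(x;\cP_A)\quad\text{for some }\lambda\in[1/N,N]
\]
has its closure in $\R^n$ contained in $A$.
\end{lemma}

Finally, let $M$ be a Nash manifold of dimension $d$ and let $\cQ\subset\cS$ be finite. Call $a\in M$ \emph{$\cQ$-regular} if, for each linear $\pi:\R^n\to\R^d$ that is injective on $T_aM$, there is an $N$ such that $\pi(L_N(x;\cQ))$ contains the unit ball for all $x\in\R^n$ near $a$.

\begin{lemma}
\label{lem:lift}
The points of $M$ that are not $\cQ$-regular form a semi-algebraic set of dimension less than $d$.
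\end{lemma}

\subsection{Construction of the Cells}
\label{subsec:cells}
Let $\cK$ be as in Theorem \ref{thm:selection} and put $F(x)=f(x)+g(x)\cK(x)$. We construct semi-algebraic sets
\[
\Omega=Z_n\supseteq Z_{n-1}\supseteq\cdots\supseteq Z_{-1}=\emptyset,
\]
closed in $\Omega$, with $\dim Z_d\le d$. Start with $\cP_{n+1}=\emptyset$, and for $d=n,\ldots,0$ perform the following steps.

\begin{enumerate}
\item Remove from $Z_d$ a closed semi-algebraic set of dimension less than $d$, leaving a $d$-dimensional Nash manifold $M'$ (possibly empty). Do this so that, on each component, the set
\[
\{u\in\cK(x):f(x)+g(x)u\in T_xM'\}
\]
either has a Nash selection $\mu$ (type I) or is empty at every point (type II). Any semi-algebraic selection can be used, since it is Nash off a set of lower dimension.
\item Let $\cQ_d$ consist of $\cP_{d+1}$ and normal equations of $M'$.
\item Remove from $M'$ the closure of the set of points that are not $\cQ_d$-regular. The components of what remains are the \emph{$d$-cells}, and $Z_{d-1}$ is their complement in $Z_d$. Lemma \ref{lem:lift} gives $\dim Z_{d-1}<d$.
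\item On each $d$-cell $A$ of type I put $X=f+g\mu$. Let $\cP_d$ consist of $\cQ_d$ and the families $\cP_A$ of Lemma \ref{lem:confine} for these cells.
\end{enumerate}

There are finitely many cells, and $\cQ_{d+1}\subseteq\cP_{d+1}\subseteq\cQ_d$. In particular, $\cQ_d$ contains $\cP_A$ for every cell $A$ of type I and dimension greater than $d$.

\subsection{Leaving a Cell of Type II}

\begin{proposition}
\label{prop:exit}
If $x_0$ lies in a cell of type II, then \eqref{eq:hardy} has a solution in a Hardy field for some cell $A$ of type I.
\end{proposition}

On a small disk in front of $x_0$, Brouwer's theorem forces $F$ to contain a radial direction somewhere. We need this direction to be the selected one, $X$. If it never is, we push the radial directions away from $X$ until they leave $F$, one dimension at a time, and reach a contradiction.

\begin{proof}
\emph{Step 1: The disk.} We have $0\notin F(x_0)$, because $0$ is tangent to every cell. Choose orthonormal coordinates centered at $x_0$ and constants $\alpha,\beta>0$ such that $k_1\ge\alpha$ and $|k|\le\beta$ for all $k\in F(x)$ and all $x$ near $0$. Put $\kappa=2\beta/\alpha$. For a vector with $v_1>0$, write $[v]=v/v_1$. This operation preserves convexity, and $[F(x)]$ has diameter at most $\kappa$.

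Suppose the proposition fails. By Lemma \ref{lem:transfer}, there is a finite $\cP$ such that, for each $N$, no positive multiple of $X(x)$ belongs to $R_N(x;\cP)$ when $x$ is in a cell of type I and sufficiently close to $0$. We may enlarge $\cP$ to contain $\cP_0$, $x_1$, and $|x|^2$. Take $N$ from Lemma \ref{lem:radial} for the unit ball, and put
\[
\rho_0(x)=R_N(x;\cP),\qquad D=\{x:x_1=t,\ |x|\le\kappa t\}.
\]
Let $\partial D$ be the part of $D$ where $|x|=\kappa t$. For $x\in D$ and $v\in\rho_0(x)$, condition \eqref{eq:radial} gives
\begin{align*}
v_1&=t\,(\log(1/t)+O(1)),\\
x\cdot v&=|x|^2(\log(1/t)+O(1))
\end{align*}
as $t\to0$. Thus $v_1>0$ for small $t$, and $x\cdot[v]=\kappa|x|(1+o(1))$ on $\partial D$. On the other hand, $x\cdot[k]\le\kappa|x|/2$ for $k\in F(x)$. Fix $t>0$ so small that all of the preceding statements apply on $D$ and
\begin{equation}
\label{eq:inward}
x\cdot([k]-[v])<0
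\end{equation}
for all $x\in\partial D$, $k\in F(x)$, and $v\in\rho_0(x)$.

\emph{Step 2: The induction.} We consider maps $\rho$ on $D$ with compact graph and nonempty convex values in $\{v_1>0\}$. For such a map, the set
\[
\Delta(\rho)=\{x\in D:[F(x)]\cap[\rho(x)]\ne\emptyset\}
\]
is compact. Call $\rho$ \emph{$d$-admissible} if
\begin{itemize}
\item[(a)] for some $N'$, $\rho(x)\subseteq R_{N'}(x;\cQ_d)$ on $D$;
\item[(b)] $[X(x)]\notin[\rho(x)]$ whenever $x\in D$ is in a cell of type I;
\item[(c)] $\rho=\rho_0$ on $\partial D$;
\item[(d)] $\Delta(\rho)\cap Z_{d-1}=\emptyset$.
\end{itemize}
The map $\rho_0$ is $0$-admissible. We will show that a $d$-admissible map can be replaced by a $d$-admissible map with $\Delta(\rho)\cap Z_d=\emptyset$. For $d<n$ the new map is $(d+1)$-admissible, so in the end we obtain $\Delta(\rho)=\emptyset$.

Let $a\in\Delta(\rho)\cap Z_d$. By (d), $a$ lies in a $d$-cell $M$. By (a), $\rho(a)\subseteq T_aM$, so $F(a)$ meets $T_aM$ and $M$ has type I. Since the first component of $X(a)$ is positive, there is a linear $\pi:\R^n\to\R^d$ that is injective on $T_aM$ and has $x_1$ as its first component. By (c) and \eqref{eq:inward}, $a\notin\partial D$. Choose a closed ball $B\subset\Omega$ centered at $a$ such that $B$ misses $\partial D$, $B\cap Z_d=B\cap M$, the map $\pi$ is injective on $T_xM$ for $x\in B\cap M$, and the conclusion of $\cQ_d$-regularity holds throughout $B$.

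Let $B'$ be the concentric closed ball of half the radius. Finitely many balls $B'$ cover $\Delta(\rho)\cap Z_d$. It suffices to show that, for each of them in turn, any $d$-admissible $\rho$ can be replaced by a $d$-admissible $\tilde\rho$ with
\begin{equation}
\label{eq:shrink}
\Delta(\tilde\rho)\cap Z_d\subseteq(\Delta(\rho)\cap Z_d)\setminus B'.
\end{equation}

\emph{Step 3: One modification.} Extend $[X]$ from the compact set $D\cap B\cap M$ to a continuous map $e$ on $D\cap B$ with $e_1=1$. By (b) and compactness, there is an $S>0$ such that
\begin{equation}
\label{eq:far}
(1+S)\,|[v]-e(x)|>\kappa
\end{equation}
for all $x\in D\cap B\cap M$ and $v\in\rho(x)$. By regularity, there is an $N''$ such that the conditions
\begin{equation}
\label{eq:w}
w\in L_{N''}(x;\cQ_d),\qquad\pi w=\pi(v-v_1e(x))
\end{equation}
have a solution $w$ for every $x\in D\cap B$ and $v\in\rho(x)$. Every solution has $w_1=0$.

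Choose $N^*\ge N'+SN''$ so large that $v_1/k_1\in[1/N^*,N^*]$ for all $x\in D$, $v\in\rho(x)$, and $k\in F(x)$. Let $E$ be the union of the closures of the sets $E_{N^*}(A)$, over all cells $A$ of type I and dimension greater than $d$. By Lemma \ref{lem:confine}, the closed set $E$ is disjoint from $M$. Hence there is a continuous $\chi:D\to[0,1]$ that equals $1$ on $D\cap B'\cap M$, and vanishes on $D\cap E$ and outside the interior of $B$. Put $\tilde\rho=\rho$ outside $B$, and on $D\cap B$ put
\[
\tilde\rho(x)=\{v+S\chi(x)w:\ v\in\rho(x),\ w\text{ satisfies }\eqref{eq:w}\}.
\]
The pairs $(v,w)$ form a convex set, and $\tilde\rho=\rho$ wherever $\chi=0$. Thus $\tilde\rho$ has compact graph and nonempty convex values in $\{v_1>0\}$. It satisfies (a) with constant $N^*$, and it inherits (c) and (d).

Consider (b) on a cell $A$ of dimension greater than $d$. If $\chi(x)=0$, nothing has changed. If $\chi(x)>0$ and $\lambda X(x)=v+S\chi(x)w$, then comparing first components gives $\lambda\in[1/N^*,N^*]$. Since $\cP_A\subseteq\cQ_d$, this puts $x$ in $E$, contradicting $\chi(x)>0$.

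The only other cell that meets $B$ is $M$. For $x\in D\cap B\cap M$, the vectors $v$, $w$, and $e(x)$ lie in $T_xM$. So \eqref{eq:w} forces $w=v-v_1e(x)$, and the modified vector $\tilde v$ satisfies
\[
[\tilde v]-e(x)=(1+S\chi(x))\,([v]-e(x)).
\]
The right side is nonzero, which proves (b). Moreover, $[v]$ lies on the segment from $e(x)\in[F(x)]$ to $[\tilde v]$. If $[\tilde v]\in[F(x)]$, convexity therefore gives $[v]\in[F(x)]$, so $x\in\Delta(\rho)$. If $\chi(x)=1$, then $[\tilde v]\notin[F(x)]$ by \eqref{eq:far}. This proves \eqref{eq:shrink}.

\emph{Step 4: The contradiction.} We now have a map $\rho$ satisfying (c) for which $G(x)=[F(x)]-[\rho(x)]$ never contains $0$. This is impossible if $n=1$, so let $n\ge2$. The map $G$ has compact graph and convex values in the hyperplane $\{v_1=0\}$. Separation and a partition of unity give a continuous unit vector $\nu(x)$ in this hyperplane with $\nu(x)\cdot\gamma>0$ for all $\gamma\in G(x)$. Let $o$ and $\varrho$ be the center and radius of $D$. By Brouwer's theorem, the map $x\mapsto o+\varrho\,\nu(x)$ has a fixed point. That point lies on $\partial D$ and satisfies $x\cdot\gamma>0$ for all $\gamma\in G(x)$, contrary to \eqref{eq:inward}.
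\end{proof}

\subsection{Proof of the Selection Theorem}

\begin{proof}[Proof of Theorem \ref{thm:selection}]
Section \ref{subsec:cells} defines $\mu$ on the cells of type I. All $n$-cells have type I, and any prescribed selection can be used on them.

Let $\Gamma$ be the set of pairs $(x_0,u_0)$ such that $x_0$ lies in a cell of type II and, for some cell $A$ of type I, system \eqref{eq:hardy} has a solution in a real closed Hardy field with $\mu(y)\to u_0$. By Theorem \ref{thm:adh}, with the coefficients of the data as additional parameters, $\Gamma$ is semi-algebraic. Each of its fibers over a cell of type II is nonempty by Proposition \ref{prop:exit}, because $\mu(y)$ is bounded and has components in the Hardy field, so it converges. The limit belongs to $\cK(x_0)$. Define $\mu$ on the cells of type II as a semi-algebraic selection of $\Gamma$.

Take $(y,c)$ corresponding to $(x_0,\mu(x_0))$. In the coordinates of Step 1 above, $y_1'\le-\alpha c$ and $y_1\to0$, so $t(s)=\int_s^\infty c$ is finite. The formula $x(t(s))=y(s)$ then defines an integral curve of $X$ in $A$ on an interval $(0,\delta)$. It is analytic, and $x(t)\to x_0$ and $\mu(x(t))\to\mu(x_0)$ as $t\downarrow0$.

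We build a solution by transfinite recursion. From a point in a cell of type I, follow the maximal integral curve of $X$ in that cell. From a point in a cell of type II, follow the curve just found, extended maximally in its cell. Suppose that the part constructed so far, at a successor or limit stage, ends at a finite time and does not leave every compact subset of $\Omega$. Since velocities are locally bounded, it has a limit in $\Omega$, and we restart from that limit. The restart times increase strictly, so the recursion stops at a countable ordinal. The resulting curve is continuous and has a locally bounded derivative off a countable set, so it is locally Lipschitz. It is a forward solution on an interval of the required kind.

Let $\Sigma$ be the set of positive restart times. It is closed and well ordered, and it contains the switching times. A maximal integral curve in a $d$-cell can end in $\Omega$ only at a point of $Z_{d-1}$, so $x(\Sigma)\subseteq Z_{n-1}$. We claim that if $t_j\in\Sigma$ increase strictly to $t^*\in\Sigma$ and $x(t_j)\in Z_d$, then $x(t^*)\in Z_{d-1}$.

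Otherwise $x(t^*)$ lies in a $d$-cell $M$, the curve avoids $Z_{d-1}$ near $t^*$, and $x(t_j)\in M$ for large $j$. If $M$ has type I, the integral curve begun at $t_j$ continues past $t^*$, which is impossible. If $M$ has type II, consider a limit point of the quotients
\[
\frac{x(t^*)-x(t_j)}{t^*-t_j}.
\]
It is tangent to $M$, and it belongs to $F(x(t^*))$ because the quotients are averages of velocities. This is also impossible. By the claim, $x$ maps the $k$-th derived set of $\Sigma$ into $Z_{n-1-k}$, so the rank is at most $n$.

It remains to prove computability. Section \ref{subsec:cells} uses finitely many semi-algebraic objects: manifolds, selections, normal equations, and the functions $\psi,p_j,q_j$ in the proof of Lemma \ref{lem:confine}. Once the formats of their descriptions are fixed, the properties required of them are first-order conditions on the coefficients. For algebraic data, a valid choice therefore exists with algebraic coefficients, and enumeration together with Tarski's decision procedure finds one. Theorem \ref{thm:adh} then computes $\Gamma$, and semi-algebraic choice is effective.
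\end{proof}

\subsection{Proof of the Safety Theorem}

\begin{proof}[Proof of Theorem \ref{thm:safe}]
We first recall why a simple practical set has unique nearest points near each $a\in\cC$ (compare \cite{prt}). There are $z$ and $\gamma>0$ such that $\nabla b_i(p)\cdot z\ge\gamma$ whenever $p\in\cC$ is near $a$ and $b_i(p)=0$. Let $p$ and $q$ both be nearest to a point $x$ near $a$. The Karush--Kuhn--Tucker conditions give $p-x=\sum\lambda_i\nabla b_i(p)$, summed over the constraints active at $p$, with $\lambda_i\ge0$. Hence $\gamma\sum\lambda_i\le|z|\,|x-p|$. Since $b_i(q)\ge0$, Taylor's formula yields, for a local constant $C$,
\[
|q-p|^2=2(x-p)\cdot(q-p)\le C|x-p|\,|q-p|^2.
\]
Thus $q=p$ when $x$ is close enough to $a$.

Properties 1) and 2) imply viability. Conversely, let $\cC$ be viable. Let $\Omega\supseteq\cC$ be the interior of the set of points $x$ that have a unique nearest point $P=P(x)$ in $\cC$. The map $P$ is continuous and semi-algebraic on $\Omega$. Define
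\[
\cK(x)=\{u\in\cU:(x-P)\cdot(f(P)+g(P)u)\le0\}.
\]
On $\cC$ this set equals $\cU$. Elsewhere it is nonempty by viability, because $x-P$ has nonpositive inner product with every vector in $\mathcal{T}_{\cC}(P)$. The other hypotheses of Theorem \ref{thm:selection} are immediate. Apply that theorem with a prescribed selection that equals $\mu_0$ on $\cC$, and extend $\mu$ outside $\Omega$ by a vertex of $\cU$.

Along any solution in $\Omega$, the function $\delta=|x-P(x)|^2$ is locally absolutely continuous. Almost everywhere,
\begin{align*}
\dot\delta&=2(x-P)\cdot\dot{x}\\
&\le2(x-P)\cdot\big(f(x)-f(P)+(g(x)-g(P))u\big)\le C\delta,
\end{align*}
with $C$ uniform on compact time intervals. Gr\"onwall's inequality gives 1). Since $\cC$ is closed and contained in $\Omega$, a curve in $\cC$ can leave every compact subset of $\Omega$ only by escaping to infinity. The remaining assertions now follow from Theorem \ref{thm:selection}.
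\end{proof}

\section{Limits of Feedback Synthesis}
\label{sec:limits}
This section shows that discontinuity and accumulation of switching times cannot be removed from Theorem \ref{thm:safe}, and that Problem \ref{prob:main} can be unsolvable for practical unions.

\subsection{Encoding Switching Rules}
Consider a polynomial control-affine system with state $\xi$ and input $\nu$ in a box. A \emph{rule} is a requirement
\[
h_1(\xi)>0,\ldots,h_k(\xi)>0\ \Longrightarrow\ \phi(\xi,\nu)\le0,
\]
where the $h_i$ and $\phi$ are polynomials and $\phi$ is affine in $\nu$. An equality is expressed by two rules.

\begin{lemma}
\label{lem:encode}
Let $\cD$ be a finite union of polyhedra with nonempty interiors, and fix finitely many rules. Suppose that from a dense subset of $\cD$ there are trajectories on $[0,\infty)$ that stay in $\cD$ and obey the rules almost everywhere. Then one can add states $z,e$ and box-constrained inputs, obtaining a system of the form \eqref{eq:dyn}, so that
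\[
\cC=\cD\times\{(z,e):|z_j|\le e\text{ for all }j\}
\]
is practical and viable. Every trajectory in $\cC$ with $e(0)=0$ has $z=0$ and $e=0$ throughout, and obeys the rules almost everywhere.
\end{lemma}

\begin{proof}
For each rule, add inputs $\chi_i\in[0,1]$ and consider the inequalities
\[
h_i(1-\chi_i)\le0,\qquad\phi\le Q\sum_i(1-\chi_i),
\]
where the polynomial $Q(\xi)$ bounds $|\phi|$ on the input box. They are solvable in $\chi$ exactly when the rule holds. List all these inequalities as $\phi_j\le0$, and choose positive polynomials $Q_j(\xi)\ge|\phi_j|$. Add inputs $w_j\in[0,1]$ and the equations
\[
\dot z_j=\phi_j+Q_jw_j,\qquad\dot e=0.
\]
One can achieve $\dot z=0$ exactly when all $\phi_j\le0$, which proves the last assertion. It also gives safe trajectories from a dense subset of $\cC$. The velocity sets are compact and convex, so limits of these trajectories give safe local trajectories from all of $\cC$ \cite{aubin}. Hence $\cC$ is viable. A polyhedron with an interior point $x^\circ$ is practical, as the direction $x^\circ-x$ shows.
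\end{proof}

\textbf{Example 1:} Take $\cD=\R^2$, inputs $\nu_1,\nu_2\in[-1,1]$, the rules $\nu_i=\operatorname{sgn}x_i$ for $x_i\ne0$, and Filippov's spiral \cite{filippov}
\begin{equation}
\label{eq:spiral}
\dot x_1=-\nu_1+2\nu_2,\qquad\dot x_2=-2\nu_1-\nu_2.
\end{equation}
Away from the origin, trajectories cross the axes transversally. The norm $|x_1|+|x_2|$ decreases at rate $2$ and is divided by $3$ across each quadrant. So the origin is reached in finite time after infinitely many crossings, and the state can then rest there. Lemma \ref{lem:encode} gives a viable simple practical set. At $e=0$, safety forces $\nu_i=\operatorname{sgn}x_i$. Hence no safe feedback is continuous, and the switching times of every complete safe trajectory with $e=0$ and $x(0)\ne0$ accumulate.

\subsection{Unions of Practical Sets}

\begin{theorem}
\label{thm:union}
There are a system \eqref{eq:dyn} with real coefficients and a viable practical set $\cC\ni0$, which is a union of four polyhedra, with the following property. Under no semi-algebraic feedback $\mu:\cC\to\cU$ is there a solution that starts at $0$ and remains in $\cC$ for a positive time.
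\end{theorem}

In the construction, a trajectory leaving the origin runs through infinitely many cycles, each containing a test that only one input passes. A failure is harmless at any given time, because it activates auxiliary states that generate the correct input from then on. In the earliest cycles, however, those states must vanish, and the correct input is not an algebraic function of the remaining ones.

\begin{proof}
\emph{The system.} Let $(x_1,x_2)$ follow \eqref{eq:spiral} with the signs of both right sides reversed and with the same rules, and let $\dot s=2$. Let $Y\subset\R^8$ be the polytope of points $\zeta=(\theta,\epsilon,p_1,p_2,y,r_1,r_2,r_3)$ with
\[
0\le\theta\le1,\quad|p_i|\le\epsilon\le1,\quad|y|\le1,\quad|r_j|\le8.
\]
Add a state $\eta\in\R^8$ whose velocity is an input in a sufficiently large box, and one more input $u\in[-1,1]$. The set
\[
\cD=\{|x_1|+|x_2|\ge s\ge0,\ \eta\in sY\}
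\]
is a union of four polyhedra with nonempty interiors.

For $s>0$, put $\zeta=\eta/s$ and let a prime denote differentiation with respect to $\log s$, so that $\zeta'=\dot\eta/2-\zeta$. Put $\beta_1=2-\sqrt2$, $\beta_2=2-\sqrt3$, and $\beta_3=2$. In the four open quadrants of $(x_1,x_2)$, in the order in which they are visited, impose the following modes. Components of $\zeta$ without an equation are held constant, and $\bar r\in\R^3$ is specified below.
\begin{enumerate}
\item \emph{Reset.} Each of $\theta,p_1,p_2,y,r_1,r_2,r_3$ moves at speed $8$ toward its target whenever it differs from it. The targets are $1,\epsilon,\epsilon,0,0,0,0$.
\item \emph{Test.} We require $\epsilon u=\beta_1p_1-\beta_2p_2$ and
\begin{gather*}
\theta'=-\theta,\quad p_1'=-\sqrt2\,p_1,\quad p_2'=-\sqrt3\,p_2,\\
y'=-2y+u,\\
r_j'=-\beta_jr_j+y+(\theta+j)^{-1}\quad(j=1,2),\\
r_3'=-\beta_3r_3+y^2+(\theta+3)^{-1}.
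\end{gather*}
\item \emph{Update.} $\epsilon'=(1-\epsilon)|r-\bar r|^2$.
\item \emph{Decay.} $\epsilon'=-\epsilon$ and $p_i'=-p_i$.
\end{enumerate}
After multiplication by powers of $s$, these are rules. In the test mode a suitable $u$ exists because $\beta_1+\beta_2<1$. Each mode preserves $Y$, since $\beta_j>1/4$ and the forcing terms for $r_j$ are bounded by $2$. Trajectories obeying the rules therefore exist from all points of $\cD$ with $s>0$. Let $\cC$ be the viable practical set given by Lemma \ref{lem:encode}.

\emph{The forced input.} Consider a trajectory in $\cC$ from the origin. For $t>0$ it has $x\ne0$, so $|x_1|+|x_2|=s=2t$. Each mode thus lasts $\log3>1$ units of $\log s$, and the cycles extend infinitely far into the past. Each reset is completed, so each test starts at the target values. During a test, $\theta=\exp(-\tau)$, where $\tau\in[0,\log3]$ is the elapsed value of $\log s$. If $\epsilon>0$, the rules force $u=u^*$ and $y=y^*$, where
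\[
u^*=\beta_1\theta^{\sqrt2}-\beta_2\theta^{\sqrt3},\qquad y^*=\theta^{\sqrt2}-\theta^{\sqrt3}.
\]
Let $r^*$ be the corresponding path of $r$, and define $\bar r$ to be its final value.

For an arbitrary path $y$, the final value of $r$ determines the inner products of $y$ with $\theta^{\sqrt2}$, with $\theta^{\sqrt3}$, and with itself in $L^2([0,\log3],\theta^{-2}d\tau)$. It therefore determines the norm of $y-y^*$. So a test ends at $\bar r$ if and only if $y=y^*$.

If a cycle starts with $\epsilon>0$, its test ends at $\bar r$, and the next cycle starts with $\epsilon/3$. Since $\epsilon\le1$, this cannot happen in arbitrarily early cycles. Hence every sufficiently early cycle both starts and ends with $\epsilon=0$. Its update mode then requires $r=\bar r$. During its test we have $\epsilon=p_1=p_2=0$, $y=y^*$, $r=r^*$, and $u=u^*$ almost everywhere. Moreover, $s$ is proportional to $1/\theta$ and $x$ is affine in $s$. So all components of the state, as analytic functions of $\theta\in(1/3,1)$, belong to the field
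\[
\mathbb{F}=\R(\theta,y^*,r_1^*,r_2^*,r_3^*).
\]

\emph{Transcendence.} Suppose that $u$ is a semi-algebraic function of the state. At each state, one of the finitely many polynomials describing the graph vanishes at the value of $u$ without vanishing identically in $u$. One such polynomial serves for a set of $\theta$ of positive measure. By analyticity, $u^*$ is then algebraic over $\mathbb{F}$. The pair $(y^*,u^*)$ is an invertible linear transform of $(\theta^{\sqrt2},\theta^{\sqrt3})$. To obtain a contradiction, it is therefore enough to show that
\[
\theta,\ \theta^{\sqrt2},\ \theta^{\sqrt3},\ r_1^*,\ r_2^*,\ r_3^*
\]
are algebraically independent.

The first three are independent because distinct real powers of $\theta$ are linearly independent. Next,
\[
r_j^*(\theta)=\theta^{\beta_j}\int_\theta^1\vartheta^{-\beta_j-1}\Big(m_j(\vartheta)+\frac1{\vartheta+j}\Big)\,d\vartheta,
\]
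where $m_1=m_2=y^*$ and $m_3=(y^*)^2$. Continue these functions through the upper half-plane to a point near $-j$, once around $-j$, and back along the same path. This adds a nonzero multiple of $\theta^{\beta_j}$ to $r_j^*$, and it fixes the other $r_i^*$ and all powers of $\theta$. A polynomial relation persists under arbitrarily many such continuations for each $j$. As a polynomial in $r_1,r_2,r_3$, it therefore vanishes on a product of three infinite sets for each $\theta$, so all of its coefficients vanish. The relation is trivial, which completes the proof.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}
For polynomial control-affine systems with inputs in a polytope, a simple practical set is viable exactly when a static semi-algebraic feedback keeps it invariant with forward solutions from all of its points. Exact verification and controller synthesis thus succeed on the same simple sets. For practical unions they do not, since a viable set can demand an input that is transcendental over the state. The synthesis procedure relies on general decision algorithms and is not intended for numerical use. Bounds on the number and degrees of the cells remain open.

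\appendices
\section{Proofs from Section \ref{subsec:tools}}

\begin{proof}[Proof of Lemma \ref{lem:radial}]
Take $\sigma$ from Lemma \ref{lem:res}, and cover $\sigma^{-1}(B)$ by finitely many compact subsets of charts. In each chart, consider the continuous vector field $V=\sum_j\ell(z_j)\,\partial/\partial z_j$. If $p\circ\sigma=z^ah$ with $h$ nonvanishing, then
\[
V(p\circ\sigma)=\ell(p\circ\sigma)+(p\circ\sigma)\,(\log|h|+Vh/h).
\]
This also holds where $z^a=0$, since both sides vanish there. The last factor is bounded on the compact set. For $x\in B$, choose $z$ with $\sigma(z)=x$ and put $v=d\sigma(z)V(z)$. The chain rule gives \eqref{eq:radial} with a uniform constant, and $v$ is uniformly bounded.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
Form a nonprincipal ultrapower of $\R$ over the natural numbers. Equip it with the logarithm, all semi-algebraic maps, and a predicate $\cO$ for its finite elements. In this structure, for $a\ne0$,
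\begin{equation}
\label{eq:log}
a\preceq1\Rightarrow\ell(a)\preceq1,\qquad1\prec a\Rightarrow\log|a|>\cO.
\end{equation}
Consider the following conditions on $(\xi,\lambda,N)$:
\[
\xi\in A,\quad|\xi-x_0|\prec1,\quad\lambda>0,\quad N\in\cO,
\]
and, for each $p\in\cS$,
\begin{equation}
\label{eq:type}
|\lambda\nabla p(\xi)\cdot X(\xi)-\ell(p(\xi))|\le N|p(\xi)|.
\end{equation}
Any finitely many of them are satisfied by a sequence $(x_k,\lambda_k,N)$ from the hypothesis. By the compactness theorem, all of them hold in an elementary extension, where \eqref{eq:log} remains true and $\cO$ remains a convex subring.

Let $\mathbb{E}$ be the field of values at $\xi$ of semi-algebraic functions on $\R^n$. Each such function is Nash on the members of a finite partition into Nash manifolds, and $\xi$ lies in one member. By Lemma \ref{lem:quot}, $\mathbb{E}$ is the fraction field of $\{p(\xi):p\in\cS\}$. By \eqref{eq:type}, $p(\xi)=0$ implies $\nabla p(\xi)\cdot X(\xi)=0$. Thus
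\[
\partial\,p(\xi)=-\nabla p(\xi)\cdot X(\xi)
\]
is well defined, and it extends to an $\R$-linear derivation of $\mathbb{E}$ into itself. Applying \eqref{eq:type} to a numerator and a denominator gives
\[
\lambda\,\partial a/a\in\log|a|+\cO\qquad(a\in\mathbb{E},\ a\ne0).
\]
By \eqref{eq:log}, $a>\cO$ implies $\partial a>0$. If $a\preceq1$ and $0\ne b\prec1$, then $\lambda\,\partial a\preceq1\prec\lambda\,\partial b/b$. Hence $\mathbb{E}$, with the subring $\cO\cap\mathbb{E}$, satisfies \eqref{eq:H}.

Since $x_0\notin A$, the element $s=|\xi-x_0|^{-2}$ is defined and exceeds $\cO$. So $c=1/\partial s$ is positive. The derivation $a'=c\,\partial a$ also satisfies \eqref{eq:H}, and it has $s'=1$ and $\xi'=-cX(\xi)$. Treating $X(\xi)$ as an additional unknown constrained by the graph of $X$, we apply Theorem \ref{thm:adh} and obtain \eqref{eq:hardy}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:confine}]
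The frontier $\overline{A}\setminus A$ is closed. Let $\psi\ge0$ be a semi-algebraic $C^{n+2}$ function with this zero set. Put $A_0=A$ and $h_0=1/\psi$. For $j=0,\ldots,n-1$, define
\[
A_{j+1}=\{x\in A_j:h_j(x)>0\},\qquad h_{j+1}=-Xh_j/h_j
\]
on $A_{j+1}$, where $Xh_j$ is the derivative of $h_j$ along $X$. By Lemma \ref{lem:quot}, write $h_j=p_j/q_j$ on $A_j$ with $q_j>0$. Let $\cP_A$ consist of all the $p_j$ and $q_j$. At a point of $E_N(A)\cap A_{j+1}$ with multiplier $\lambda$, condition \eqref{eq:radial} gives
\begin{equation}
\label{eq:iterlog}
|\lambda h_{j+1}-\log h_j|\le2N.
\end{equation}

Suppose that a sequence in $E_N(A)$ converges to a point of the frontier. Then $h_0\to\infty$ along it. By \eqref{eq:iterlog} and induction, the sequence eventually lies in $A_n$, all $h_j\to\infty$, and $h_{j+1}=O(\log h_j)$. In any nonzero polynomial in $h_0,\ldots,h_n$, the lexicographically largest monomial therefore dominates, so the polynomial is eventually nonzero along the sequence. But the image of $(h_0,\ldots,h_n):A_n\to\R^{n+1}$ is semi-algebraic of dimension at most $n$, and some nonzero polynomial vanishes on it. This is a contradiction.
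\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lift}]
Regularity is a first-order condition, and it always holds when $d=0$. It therefore suffices to show that almost every point of $M$ is regular. Apply Lemma \ref{lem:res} to $\cQ$ together with a function whose zero set is $\overline{M}$. Cover $W$ by countably many of the resulting charts, and divide each chart into the manifolds
\[
W_J=\{z:z_j=0\text{ exactly when }j\in J\}.
\]
Each $W_J$ is either contained in $\sigma^{-1}(\overline{M})$ or disjoint from it. Since $M$ is open in $\overline{M}$, the set $W_J\cap\sigma^{-1}(M)$ is open in $W_J$. By Sard's theorem, almost every $a\in M$ is a regular value of all the maps $\sigma:W_J\cap\sigma^{-1}(M)\to M$.

Fix such an $a$ and a linear $\pi:\R^n\to\R^d$ that is injective on $T_aM$. Let $z_0\in\sigma^{-1}(a)$, say $z_0\in W_J$. The vectors $w_j(z)=\partial\sigma/\partial z_j$ with $j\notin J$ span $T_aM$ at $z_0$. Hence, for $z$ near $z_0$, each vector in the unit ball of $\R^d$ is a combination of the $\pi w_j(z)$ with uniformly bounded coefficients. The coordinates $z_j$ with $j\notin J$ are bounded away from zero near $z_0$, so
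\[
|\partial(p\circ\sigma)/\partial z_j|\le C\,|p\circ\sigma|\qquad(p\in\cQ).
\]
Thus the corresponding combinations of the $w_j(z)$ lie in $L_N(\sigma(z);\cQ)$ for a fixed $N$. Finitely many such neighborhoods cover the compact fiber $\sigma^{-1}(a)$. Because $\sigma$ is proper and surjective, their images cover a neighborhood of $a$ in $\R^n$. So $a$ is $\cQ$-regular.
\end{proof}

\end{document}
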